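# Generative Models That Do Not Inflate Variance Go MAD

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian model that is repeatedly refit to its own samples, using the sample mean and covariance, loses all of its variance. We show that neither the Gaussian family nor the estimator is responsible. Our results cover any learning algorithm, possibly randomized and dependent on the past, and any data with finite variance. We assume only that training on $n$ samples multiplies the covariance by at most $\lambda$ in expectation, for inputs very close to the current model. Every such loop collapses when $\lambda\le1$, and we determine how far above $1$ collapse remains unavoidable. For fixed $k\ge2$ and large $n$, *keeping one direction of variance requires $\lambda\ge1+(1-o(1))/n^2$, and keeping $k$ directions requires $\lambda\ge1+(k-1-o(1))/(2n)$.* If only the total variance in $d$ dimensions is controlled, the threshold is $1+(1+o(1))/(dn^2)$. Explicit Gaussian mixtures attain all three constants. We also characterize the sample size schedules that force collapse.

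## 1 Introduction

### 1.1 Collapse has been proved one learner at a time

Alemohammad et al. [1] gave the name *Model Autophagy Disorder* (MAD) to the degradation of generative models trained on their predecessors' output. Their theorem concerns a fully synthetic Gaussian loop. Generation $t$ draws $n$ points from $\mathcal N(\mu_{t-1},\lambda\Sigma_{t-1})$ and takes $\mu_t,\Sigma_t$ to be their sample mean and unbiased sample covariance. For every $\lambda\le1$, they prove that $\Sigma_t\to0$ almost surely.

The case $\lambda=1$ is the interesting one, because the expected covariance never changes and the collapse comes from fluctuations alone. The proof in [1] controls those fluctuations through the Wishart law. It therefore leaves open whether a different model family or a better estimator could suppress them.

We show that no choice can. A learner that never overstates the variance of its input must react to sampling noise, and this reaction has a minimum cost, which we compute.

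### 1.2 Contributions

**Collapse does not depend on the model or the estimator.** Theorem 1 proves exponential collapse for every learner that does not increase total variance in expectation. Its bound is explicit for all sample sizes and dimensions. The theorem of [1] is a special case.

**The last direction is much cheaper to keep than the others.** Theorem 2 bounds every eigenvalue of the covariance. Without inflation, all but one decay on a time scale of at most order $n$, and the last on a time scale of at most order $n^2$.

**The thresholds are sharp, including their constants.** Theorem 3 constructs matching learners, and Theorem 4 treats varying sample sizes $n_t$.

| Quantity that collapses | Critical value of $\log\lambda$ as $n\to\infty$ | Collapse is forced at $\lambda=1$ exactly when |
|---|---|---|
| Total variance, assuming only a trace bound | $1/(dn^2)$ | $\sum_t n_t^{-2}=\infty$ |
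| Largest eigenvalue | $1/n^2$ | $\sum_t n_t^{-2}=\infty$ |
| $k$-th eigenvalue, fixed $k\ge2$ | $(k-1)/(2n)$ | $\sum_t n_t^{-1}=\infty$ |

Section 2 defines the loops and reviews earlier work. Sections 3 and 4 state the collapse theorems, Section 5 shows that they are optimal, and Section 6 discusses their limits. The main proofs are in the appendices.

## 2 Self-consuming loops with arbitrary learners

### 2.1 Fully synthetic processes

Let $\mathcal X$ be a measurable space and $\phi:\mathcal X\to\mathbb R^d$ a measurable feature map. The basic case is $\mathcal X=\mathbb R^d$ with $\phi$ the identity. Write $\Sigma(Q)$ for the covariance of $\phi$ under a distribution $Q$. All distributions below give $\phi$ a finite second moment.

Fix an initial distribution $\mathcal G^0=\mathcal P_r$ and sample sizes $n_t\ge2$. Given the history $\mathcal F_{t-1}$, generation $t$ is produced by

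$$X_t^1,\dots,X_t^{n_t}\overset{\rm iid}{\sim}\mathcal G^{t-1},\qquad \mathcal G^t=\mathcal A_t(X_t^1,\dots,X_t^{n_t};U_t),$$

where $U_t$ is an independent random seed. The *learner* $\mathcal A_t$ may depend on the history, jointly measurably with its other arguments. Any sampling bias counts as part of the learner, so $\mathcal G^t$ is the distribution actually sampled. Put $\Sigma_t=\Sigma(\mathcal G^t)$.

### 2.2 The gain of a learner

Call a distribution $Q$ an *$n$-neighbor* of $P$ if $dQ=(1+h)\,dP$ with $|h|\le n^{-2/3}$. This neighborhood is small: the $\chi^2$ divergence of $Q^{\otimes n}$ from $P^{\otimes n}$ is at most $\exp(n^{-1/3})-1$. We write $\mathbb E_Q$ for expectation over the seed and an i.i.d. sample from $Q$, with the history held fixed.

**Definition.** Let $\lambda_t\in(0,\infty)$ be $\mathcal F_{t-1}$-measurable. The loop has *gain at most $\lambda_t$* if, almost surely, every $n_t$-neighbor $Q$ of $\mathcal G^{t-1}$ satisfies

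$$\mathbb E_Q\big[\Sigma(\mathcal A_t)\big]\preceq\lambda_t\,\Sigma(Q).\tag{1}$$

It has *total gain at most $\lambda_t$* if the weaker inequality between the traces of the two sides holds.

It would not be enough to assume (1) only at $Q=\mathcal G^{t-1}$. A learner could then ignore its data and return the previous model forever.

Let $S(x)$ be the unbiased sample covariance of the features of a dataset $x$. Since $\mathbb E_QS=\Sigma(Q)$ for every $Q$, a sufficient condition for gain at most $\lambda$ is

$$\Sigma(\mathcal A_t(x))\preceq\lambda S(x).\tag{2}$$

Here are some examples with $\phi$ the identity.

- **The Gaussian loop of [1].** The learner returns $\mathcal N(\bar x,\lambda S(x))$. Our $\Sigma_t$ is $\lambda$ times the matrix used there.
- **Gaussian mixtures.** After an unregularized M-step of EM with full covariances, the mixture has covariance $\frac{n-1}{n}S$, whatever the number of components. Rescaling to remove this bias gives gain at most $1$. With diagonal or spherical components, the same holds for the total gain.
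- **Calibrated generators.** Any generator satisfies (2) once its output is rescaled to have covariance at most $\lambda S$.

Condition (1) is weaker than (2), because it constrains only an average and only for nearby inputs.

### 2.3 Metrics for collapse

We follow the total variance $\operatorname{tr}\Sigma_t$ and the eigenvalues $\sigma_1(\Sigma_t)\ge\dots\ge\sigma_d(\Sigma_t)$. The optimal rates will be

$$\gamma_1^*(n)=\frac1{n^2},\qquad \gamma_k^*(n)=\frac{k-1}{2n}\quad(k\ge2).$$

Their finite-sample versions are

$$\gamma_1(n)=\frac{\gamma_1^*(n)}{1+130\,n^{-1/3}},\qquad \gamma_k(n)=\frac{\gamma_k^*(n)}{1+3k^3n^{-1/3}}\quad(k\ge2).$$

We abbreviate $\Lambda_t=\prod_{\tau\le t}\lambda_\tau$ and $\Gamma_{k,t}=\sum_{\tau\le t}\gamma_k(n_\tau)$.

### 2.4 Related work

The closest results refine the Gaussian theorem of [1], which also appears in [2]. Bertrand et al. [3] prove geometric decay. Suresh et al. [4] show in one dimension that the standard deviation exceeds $\eta$ times its initial value with probability at most $\eta^{-1}e^{-t/(4n-1)}$. They also treat a symmetric two-component mixture under approximate maximum likelihood. Ott [5] proves almost sure collapse for Gaussian fitting unless the sample sizes grow fast enough. Each of these results fixes both the family and the estimator.

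Beyond Gaussians, Jangjoo et al. [6] study maximum likelihood in exponential families, and Xu et al. [7] study the sample growth that controls the drift of parametric estimators. Borkar [8] proves collapse for resampling dynamics in which each model is the conditional barycenter of its successor. Diversity loss under resampling was studied earlier in evolutionary computation [9]. Resampling has gain $1-1/n$, so its loss is already visible in expectation. Our main concern is gain $1$ and above. Loops that accumulate real and synthetic data behave differently [10].

Our proofs adapt several known ideas. Bounding fluctuations by a mixture of nearby alternatives goes back to Chapman and Robbins [11] and Kiefer [12], and the second-moment computation for such a mixture is standard in minimax testing [13]. Bounding the growth of a nonnegative statistic by a mixture likelihood ratio underlies the theory of e-values [14, 15]. We use a matrix-valued version of this argument. One of our two families of alternatives is built from random Fourier features [16]. To our knowledge, collapse under (1) and the thresholds in Section 1.2 are new.

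## 3 Total variance: Every non-inflating learner goes MAD

### 3.1 Warm up: Where the two time scales come from

This subsection is motivation only. For scalar data with variance $1$ and fourth central moment $m_4$, the classical formula for the variance of $S$ is

$$\operatorname{Var}S=\frac{m_4-1}{n}+\frac{2}{n(n-1)}.$$

The approximation $\mathbb E\log S\approx-\frac12\operatorname{Var}S$ suggests a loss of $1/n$ per generation for a Gaussian. For a fair coin the first term vanishes, and the loss is only $1/n^2$. In $k$ dimensions, a standardized vector $Z$ always has

$$\mathbb E\|ZZ^\top-I\|_F^2=\mathbb E|Z|^4-k\ge k(k-1).$$

So the term of order $1/n$ cannot vanish when $k\ge2$.

A proof must deal with learners unrelated to $S$, with infinite fourth moments, and with models whose shape changes adversarially between generations.

### 3.2 Controlling the trace is enough for collapse

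**Theorem 1.** *Suppose the loop has total gain at most $\lambda_t$. Let $s\in(0,\frac12]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t$,*

$$\operatorname{tr}\Sigma_t\le\delta^{-1/s}\,\Lambda_t\,e^{-(1-s)\Gamma_{1,t}/d}\,\operatorname{tr}\Sigma_0 .$$

*In particular, if $n_t=n$ and $\lambda_t=\lambda$, then almost surely*

$$\limsup_{t\to\infty}\frac1t\log\operatorname{tr}\Sigma_t\le\log\lambda-\frac{\gamma_1(n)}d.$$

Thus $\Sigma_t\to0$ exponentially fast whenever $\lambda<e^{\gamma_1(n)/d}$, a range that contains all $\lambda\le1$. The proof is in Appendix A.

The authors of [1] also claim, informally, that general self-consuming loops move away from the real distribution. We obtain a lower bound in this direction.

**Corollary.** *Let $W_2$ be the Wasserstein-2 distance between feature distributions. If $n_t=n$ and the total gain is at most $1$, then*

$$\mathbb E\,W_2(\mathcal G^t,\mathcal P_r)\ge\big(1-e^{-t\gamma_1(n)/(4d)}\big)\sqrt{\operatorname{tr}\Sigma_0}.$$

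*Proof.* The distance from the feature distribution of $Q$ to the set of point masses is $\sqrt{\operatorname{tr}\Sigma(Q)}$. Hence $W_2(\mathcal G^t,\mathcal P_r)\ge\sqrt{\operatorname{tr}\Sigma_0}-\sqrt{\operatorname{tr}\Sigma_t}$. Now iterate inequality (7) of Appendix A with $s=\frac12$. ∎

## 4 The spectrum: All but one direction collapse much sooner

When the gain is controlled in every direction, the rates no longer depend on $d$.

**Theorem 2.** *Suppose the loop has gain at most $\lambda_t$. Let $1\le k\le d$, $s\in(0,\frac12]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t$,*

$$\sigma_k(\Sigma_t)\le\Big(\prod_{j\le k}\sigma_j(\Sigma_t)\Big)^{1/k}\le\Big(\frac1\delta\binom dk\Big)^{1/s}\Lambda_t\,e^{-(1-s)\Gamma_{k,t}}\,\sigma_1(\Sigma_0).$$

*In particular, if $n_t=n$ and $\lambda_t=\lambda$, then almost surely*

$$\limsup_{t\to\infty}\frac1t\log\sigma_k(\Sigma_t)\le\log\lambda-\gamma_k(n).$$

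The proof is in Appendix A. To illustrate, take $\lambda=1$, $s=\frac12$ and $\eta\in(0,1)$. With probability at least $1-\delta$, the second eigenvalue stays below $\eta\,\sigma_1(\Sigma_0)$ after $O(n\log\frac d{\delta\eta})$ generations. The first does so after $O(n^2\log\frac d{\delta\eta})$ generations. Both implied constants are absolute.

Because $\lambda_t$ may depend on the history, the theorem also constrains learners that avoid collapse. If $n_t=n$, then almost surely on the event $\inf_t\sigma_k(\Sigma_t)>0$,

$$\liminf_{t\to\infty}\frac1t\sum_{\tau\le t}\log\lambda_\tau\ge\gamma_k(n).$$

**Remark 1 (Gaussian models).** If every $\mathcal G^t$ has Gaussian features, Theorem 2 holds with $\gamma_k(n)$ replaced by $(1-o(1))\frac{k+1}{2n}$; see Appendix A.4. For $k=1$ and $s=\frac12$, this gives the exponent $(1-o(1))\,t/(4n)$ for the standard deviation. So the rate proved in [4] for the sample variance holds, to leading order, for every estimator with gain at most $1$.

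**Remark 2 (large $k$).** Under the stronger condition (2), a classical identity removes the factor $1+3k^3n^{-1/3}$. For any $k$-dimensional distribution with covariance $\Sigma$ and any $n>k$, one has $\mathbb E\det S=\prod_{j=1}^k\frac{n-j}{n-1}\,\det\Sigma$ [17]. By Jensen's inequality, the one-step bound (8) behind Theorem 2 then holds with rate $\frac{k-1}{2(n-1)}$. This shortcut gives nothing for $k=1$ and does not apply under (1).

## 5 Inflation: A small excess of variance can prevent collapse

In this section $\mathcal X=\mathbb R^d$, the map $\phi$ is the identity, and $\mathcal P_r$ is any distribution with a density and finite second moment. The proofs are in Appendix B.

### 5.1 Gaussian mixtures attain the thresholds

**Theorem 3.** *Let $n_t=n$ and $\lambda>0$.*

*(a) There is an absolute constant $c$ such that, for all $n\ge c$ and all $d$, some learner with total gain at most $\lambda$ satisfies, almost surely,*

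$$\liminf_{t\to\infty}\frac1t\log\operatorname{tr}\Sigma_t\ge\log\lambda-\frac{1+cn^{-1/2}}{dn^2}.$$

*(b) For each $k\ge1$ there is $c_k$ such that, for all $n\ge c_k$ and $d\ge k$, some learner obeying (2) satisfies, almost surely,*

$$\liminf_{t\to\infty}\frac1t\log\sigma_k(\Sigma_t)\ge\log\lambda-(1+c_kn^{-1/2})\,\gamma_k^*(n).$$

*Both learners are deterministic, ignore the history, and are the same in every generation.*

The learner in (b) places $2k$ narrow Gaussians at the vertices of an affine image of the $k$-dimensional cross-polytope.

Let $\lambda_k^{\rm crit}$ be the supremum of those $\lambda$ for which every loop with $n_t=n$ and gain at most $\lambda$ has $\sigma_k(\Sigma_t)\to0$ almost surely. Define $\lambda_{\rm tr}^{\rm crit}$ in the same way from the total gain and the trace. Theorems 1–3 give, uniformly in $d$,

$$\log\lambda_{\rm tr}^{\rm crit}=\frac{1+O(n^{-1/3})}{dn^2},\qquad \log\lambda_k^{\rm crit}=\big(1+O_k(n^{-1/3})\big)\gamma_k^*(n).$$

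### 5.2 Two phase transitions in the sample size

**Theorem 4.** *Let $1\le k\le d$ and $n_t>k$ for all $t$. Every loop with gain at most $1$ has $\sigma_k(\Sigma_t)\to0$ almost surely if and only if*

$$\sum_t n_t^{-2}=\infty\quad\text{when }k=1,\qquad\qquad \sum_t n_t^{-1}=\infty\quad\text{when }k\ge2.$$

*If the relevant series converges, some such loop has $\liminf_t\sigma_k(\Sigma_t)>0$ almost surely. The statement for $k=1$ also holds with total gain in place of gain.*

For $n_t\asymp t^\beta$ there are three regimes. If $\beta\le\frac12$, all variance is lost. If $\frac12<\beta\le1$, one direction can survive but two cannot. If $\beta>1$ and $n_t>d$, all directions can survive.

## 6 Discussion

Removing the bias of a variance estimate cannot stabilize a fully synthetic loop with a fixed sample size, whatever the model. A learner must overstate variance, and for large $n$ the required excess is about $(k-1)/(2n)$ for $k\ge2$ directions. The condition concerns only a feature map, so it applies equally to embeddings of images or text.

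The results have limits. We have not shown that any uncalibrated neural generator has gain at most $1$. Theorem 3 prevents the variance from vanishing, but does not keep the model close to $\mathcal P_r$. The corollary bounds the expected distance below by an increasing function, and does not prove the monotonicity in the definition of a MAD process in [1]. Finally, our constants are sharp for fixed $k$. The threshold for $k$ comparable to $n$, which would require (1) on a larger neighborhood, remains open.

## Appendix A. Proof of universal variance collapse

Throughout A.1–A.3, $P$ is a distribution on $\mathcal X$, $s\in(0,\frac12]$, and $\epsilon=n^{-1/3}$. A *statistic* is a measurable function $T$ of $X_1,\dots,X_n$ and a seed, with values in the positive semidefinite $k\times k$ matrices. We say that $T$ *contracts at rate $\gamma$* if

$$\mathbb E_P(\det T)^{s/k}\le e^{-s(1-s)\gamma}.$$

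If $\mathbb E_P\operatorname{tr}T\le k$, then $T$ contracts at rate $0$, by the AM–GM and Jensen inequalities. We write $\langle h,h'\rangle_P=\int hh'\,dP$.

### A.1 A matrix change of measure

**Lemma 1.** *Let $\mathbb E_P\operatorname{tr}T\le k$. Let $(v,h)$ be a random pair, independent of the sample and seed, such that:*

- *$v\in\mathbb R^k$ is a unit vector with $k\,\mathbb E\,vv^\top=I$;*
- *$h:\mathcal X\to[-1,1]$ is a jointly measurable random function with $\int h\,dP=0$.*

*Let $(v',h')$ be an independent copy. Suppose that $\Delta,\chi>0$ satisfy*

$$\mathbb E_{v,h}\big[v^\top\mathbb E_{(1+h)P}[T]\,v\big]\le1-\Delta,\qquad k\,\mathbb E\Big[\langle v,v'\rangle^2\big((1+\langle h,h'\rangle_P)^n-1\big)\Big]\le\chi.$$

*Then $T$ contracts at rate $\dfrac{\Delta^2}{2(\Delta+\chi)}$.*

*Proof.* Define the bounded positive semidefinite matrix

$$H=k\,\mathbb E_{v,h}\Big[vv^\top\prod_{i=1}^n(1+h(X_i))\Big].$$

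By Fubini's theorem and the identity $k\,\mathbb E\langle v,v'\rangle^2=1$,

$$\mathbb E_PH=I,\qquad \mathbb E_P\|H-I\|_F^2\le k\chi,\qquad \mathbb E_P\operatorname{tr}(TH)\le k(1-\Delta).$$

Put $\alpha=\Delta/(\Delta+\chi)$ and $L=I+(1-s)\alpha(H-I)$. Then $L$ is a convex combination of $I$ and $H$, and $L\succeq(1-\alpha)I$. The AM–GM inequality for the eigenvalues of $L^{1/2}TL^{1/2}$ gives

$$\mathbb E_P(\det T\det L)^{1/k}\le\tfrac1k\,\mathbb E_P\operatorname{tr}(TL)\le1-(1-s)\alpha\Delta.\tag{3}$$

Let $r=s/(1-s)\le1$. For $y\ge1-\alpha$,

$$y^{-r}\le1-r(y-1)+\frac{r(r+1)}{2(1-\alpha)}(y-1)^2.$$

For $y\ge1$ this follows from Taylor's theorem. For $y<1$ it follows from the binomial series in $1-y$, whose coefficients are nonincreasing because $r\le1$.

Apply this inequality to the eigenvalues of $L$. Since $r(r+1)(1-s)^2=s$ and $\alpha\chi/(1-\alpha)=\Delta$,

$$\mathbb E_P(\det L)^{-r/k}\le\tfrac1k\,\mathbb E_P\operatorname{tr}L^{-r}\le1+\frac{s\alpha^2\chi}{2(1-\alpha)}=1+\frac{s\alpha\Delta}2.\tag{4}$$

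Finally,

$$(\det T)^{s/k}=\big[(\det T\det L)^{1/k}\big]^s\,\big[(\det L)^{-r/k}\big]^{1-s}.$$

Hölder's inequality with (3) and (4) bounds its expectation by $e^{-s(1-s)\alpha\Delta/2}$. ∎

### A.2 Perturbing second moments costs order $1/n$

**Lemma 2.** *Let $Z:\mathcal X\to\mathbb R^k$ satisfy $\mathbb E_PZZ^\top=I$. Suppose that $\mathbb E_QT\preceq\mathbb E_QZZ^\top$ for every $n$-neighbor $Q$ of $P$. For $K\ge2k$, put $R=|Z|^2$ and*

$$b=\mathbb E_P\big[(R-1)\min(R,K)\big].$$

*Then $b\ge k(k-1)$, and $T$ contracts at rate*

$$\frac{b}{2kn\,\big(1+(2kK+k^3)\epsilon\big)}.$$

*Proof.* **Truncation.** Let $\rho=\min(R,K)$ and $m=\mathbb E_P\rho\le k$. Let $\Phi=(\rho/R)ZZ^\top$, with $\Phi=0$ where $Z=0$, and put $A=\Phi-\mathbb E_P\Phi$. Since $\|\Phi\|_F=\operatorname{tr}\Phi=\rho$,

$$\|A\|_F\le2K,\qquad \mathbb E_P[Z^\top AZ]=b,\qquad \mathbb E_P\|A\|_F^2\le\mathbb E_P\rho^2-m^2/k.$$

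The identity $(R-\rho)\rho=K(R-\rho)$ gives $b=\mathbb E_P\rho^2+K(k-m)-m$. Using $\mathbb E_P\rho^2\ge m^2$ for the first inequality, we obtain

$$b-k(k-1)\ge(k-m)(K+1-k-m)\ge0,$$

$$b-\mathbb E_P\|A\|_F^2\ge(k-m)(K-m/k)\ge0.$$

If $b=0$ there is nothing more to prove, so assume $b>0$.

**The alternatives.** Let $v$ be uniform on the unit sphere, and set

$$B_v=\tfrac{k+2}2\,vv^\top-\tfrac12I,\qquad g_v=\operatorname{tr}(B_vA).$$

Then $\mathbb E_Pg_v=0$. Since $\|B_v\|_F^2=(k^2+3k)/4\le k^2$, we also have $|g_v|\le2kK$ and $\mathbb E_Pg_v^2\le k^2b$. The spherical moment formula

$$k\,\mathbb E_v\big[vv^\top(v^\top Av)\big]=\frac{2A+(\operatorname{tr}A)I}{k+2}$$

shows that, pointwise on $\mathcal X$,

$$k\,\mathbb E_v[vv^\top g_v]=A.\tag{5}$$

Take $h=-\theta g_v$ with $\theta=n^{-2/3}/(2kK)$. Then $(1+h)P$ is an $n$-neighbor of $P$. By the hypothesis and (5),

$$\mathbb E_v\big[v^\top\mathbb E_{(1+h)P}[T]\,v\big]\le1-\theta\,\mathbb E_v\mathbb E_P\big[g_v\langle v,Z\rangle^2\big]=1-\frac{\theta b}k.$$

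So we may take $\Delta=\theta b/k$.

**The second moment.** Let $x=\langle h,h'\rangle_P$. We have both $|x|\le n^{-4/3}$ and $|x|\le\theta^2k^2b$. Since $|nx|\le1$,

$$(1+x)^n-1\le nx+n^2x^2\le nx+n\epsilon\,\theta^2k^2b.$$

By (5), $k\,\mathbb E[\langle v,v'\rangle^2x]=\theta^2\,\mathbb E_P\|A\|_F^2/k\le\theta^2b/k$. Hence we may take

$$\chi=\frac{n\theta^2b}{k}(1+k^3\epsilon).$$

Lemma 1 gives the stated rate, because $1/(n\theta)=2kK\epsilon$. ∎

### A.3 Perturbing the mean costs order $1/n^2$

For $k=1$, Lemma 2 gives nothing when $|Z|$ is constant. In that case we perturb the mean, which lowers the variance at second order.

**Lemma 3.** *Let $Z:\mathcal X\to\mathbb R^d$ satisfy $\mathbb E_PZ=0$ and $\mathbb E_P|Z|^2=1$. Let $T\ge0$ be a scalar statistic with*

$$\mathbb E_QT\le\mathbb E_Q|Z|^2-|\mathbb E_QZ|^2$$

*for every $n$-neighbor $Q$ of $P$. Then $T$ contracts at rate $\gamma_1(n)/d$.*

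*Proof.* We derive two rates and show that one of them is large enough.

**First rate.** Let $R=|Z|^2$. Lemma 2, applied to the scalar $|Z|$ with $k=1$ and $K=2$, gives the rate

$$\gamma'=\frac b{2n(1+5\epsilon)},\qquad b=\mathbb E_P\big[(R-1)(\min(R,2)-1)\big].$$

Here we used $\mathbb E_P(R-1)=0$ to rewrite $b$. The integrand is nonnegative, and it is at least $R/2$ where $R>2$. Therefore

$$\mathbb E_P[R\,\mathbf 1_{R\le2}]\ge1-2b.\tag{6}$$

**Second rate.** We apply Lemma 1 with $k=1$ and $v=1$. Let $u\sim\mathcal N(0,\epsilon I_d)$ and $a=\frac12n^{-2/3}$, and put

$$h_u=a\big(\sin\langle u,Z\rangle-\mathbb E_P\sin\langle u,Z\rangle\big).$$

Each $(1+h_u)P$ is an $n$-neighbor of $P$. The Gaussian characteristic function gives

$$\kappa(z,z'):=\mathbb E_u\big[\sin\langle u,z\rangle\sin\langle u,z'\rangle\big]=e^{-\epsilon(|z|^2+|z'|^2)/2}\sinh\big(\epsilon\langle z,z'\rangle\big).$$

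Since $1\le\sinh(y)/y\le e^{|y|}$, we can write $\kappa(z,z')=\epsilon\langle z,z'\rangle\,w(z,z')$, where

$$e^{-\epsilon(|z|^2+|z'|^2)/2}\le w(z,z')\le1.$$

Let $Z'$ be an independent copy of $Z$ under $P$, and put $D=\mathbb E[\langle Z,Z'\rangle^2w(Z,Z')]\in(0,1]$.

The function $h_u$ is odd in $u$, so $\mathbb E_u\mathbb E_P[h_uR]=0$. Together with $\mathbb E_PZ=0$, this yields

$$\mathbb E_u\mathbb E_{(1+h_u)P}T\le1-\mathbb E_u\big|\mathbb E_P[h_uZ]\big|^2=1-a^2\,\mathbb E\big[\kappa(Z,Z')\langle Z,Z'\rangle\big].$$

So we may take $\Delta=a^2\epsilon D$.

Next, $x=\langle h_u,h_{u'}\rangle_P$ has a symmetric law, and $|nx|\le na^2=\epsilon/4$. By Fubini's theorem, $\mathbb Ex^2=a^4\,\mathbb E\tilde\kappa(Z,Z')^2$, where $\tilde\kappa$ is $\kappa$ centered in each argument. Centering is an orthogonal projection in $L^2$, and $w^2\le w$. Thus $\mathbb Ex^2\le a^4\epsilon^2D$. Using $\cosh y-1\le\frac12y^2(1+y^2)$ for $|y|\le1$, we get

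$$\mathbb E(1+x)^n-1\le\mathbb E\cosh(nx)-1\le\tfrac12n^2a^4\epsilon^2D\,(1+\epsilon)=:\chi.$$

Since $2/(n^2a^2\epsilon)=8\epsilon$, Lemma 1 gives the rate

$$\gamma''=\frac D{n^2(1+9\epsilon)}.$$

**Combining the rates.** The lower bound on $w$, the Cauchy–Schwarz inequality and (6) give

$$D\ge\big\|\mathbb E_P[e^{-\epsilon R/2}ZZ^\top]\big\|_F^2\ge\frac{(\mathbb E_P[Re^{-\epsilon R/2}])^2}d\ge\frac{e^{-2\epsilon}(1-2b)_+^2}d\ge\frac{e^{-2\epsilon}(1-4b)}d.$$

With $\gamma=\max(\gamma',\gamma'')$, it follows that

$$1\le4b+e^{2\epsilon}dD\le\gamma\big[8n(1+5\epsilon)+e^{2\epsilon}(1+9\epsilon)\,dn^2\big].$$

The first term in the bracket is at most $48\epsilon\,dn^2$. The second is at most $(1+79\epsilon)\,dn^2$, because $e^{2\epsilon}\le1+7\epsilon$ for $\epsilon\le1$. Hence $\gamma\ge\gamma_1(n)/d$. ∎

### A.4 From one generation to the whole loop

We use Ville's inequality: a nonnegative supermartingale $M_t$ with deterministic $M_0$ satisfies $\sup_tM_t\le M_0/\delta$ with probability at least $1-\delta$.

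*Proof of Theorem 1.* Write $V_t=\operatorname{tr}\Sigma_t$. Condition on $\mathcal F_{t-1}$ and let $P=\mathcal G^{t-1}$. If $V_{t-1}>0$, apply Lemma 3 with

$$Z=\frac{\phi-\mathbb E_P\phi}{\sqrt{V_{t-1}}},\qquad T=\frac{\operatorname{tr}\Sigma(\mathcal A_t)}{\lambda_tV_{t-1}}.$$

This gives

$$\mathbb E[V_t^s\mid\mathcal F_{t-1}]\le\lambda_t^s\,e^{-s(1-s)\gamma_1(n_t)/d}\,V_{t-1}^s.\tag{7}$$

If $V_{t-1}=0$, the gain condition at $Q=P$ forces $V_t=0$ almost surely, and (7) still holds.

Thus $(V_t/\Lambda_t)^se^{s(1-s)\Gamma_{1,t}/d}$ is a nonnegative supermartingale. Ville's inequality gives the first assertion. The second follows by letting $\delta\to0$ and then $s\to0$ along sequences. ∎

*Proof of Theorem 2.* For a set $J$ of $k$ coordinates, let $\Sigma_t^J$ be the corresponding principal submatrix. We claim that

$$\mathbb E\big[(\det\Sigma_t^J)^{s/k}\mid\mathcal F_{t-1}\big]\le\lambda_t^s\,e^{-s(1-s)\gamma_k(n_t)}(\det\Sigma_{t-1}^J)^{s/k}.\tag{8}$$

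Again let $P=\mathcal G^{t-1}$. If $\Sigma_{t-1}^J$ has a null vector, then (1) at $Q=P$ makes it almost surely a null vector of $\Sigma_t^J$, and (8) holds. Otherwise put $N=(\Sigma_{t-1}^J)^{-1/2}$ and

$$Z=N(\phi_J-\mathbb E_P\phi_J),\qquad T=\lambda_t^{-1}N\,\Sigma(\mathcal A_t)^J\,N.$$

For every neighbor $Q$, condition (1) gives $\mathbb E_QT\preceq\operatorname{Cov}_Q(Z)\preceq\mathbb E_QZZ^\top$. For $k=1$, Lemma 3 with $d=1$ proves (8). For $k\ge2$, Lemma 2 with $K=2k$ proves it, since $b\ge k(k-1)$ and $4k^2+k^3\le3k^3$.

Consequently

$$M_t=\Lambda_t^{-s}\,e^{s(1-s)\Gamma_{k,t}}\sum_{|J|=k}(\det\Sigma_t^J)^{s/k}$$

is a nonnegative supermartingale with $M_0\le\binom dk\sigma_1(\Sigma_0)^s$. The principal $k\times k$ minors sum to the $k$-th elementary symmetric polynomial of the eigenvalues, which is at least $\prod_{j\le k}\sigma_j$. By subadditivity of $y\mapsto y^{s/k}$,

$$\Big(\prod_{j\le k}\sigma_j(\Sigma_t)\Big)^{s/k}\le\sum_{|J|=k}(\det\Sigma_t^J)^{s/k}.$$

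Ville's inequality now finishes the proof as before. ∎

*Proof of Remark 1.* In the preceding proof $Z$ is now standard Gaussian. Use Lemma 2 for every $k\ge1$, with $K=\max(2k,n^{1/6})$. As $n\to\infty$, we have $K\epsilon\to0$ and $b\to\mathbb E|Z|^4-k=k(k+1)$. So (8) holds with rate $(1-o(1))\frac{k+1}{2n}$. ∎

## Appendix B. Proof that the thresholds are attained

Here $\|\cdot\|$ is the operator norm, and $O_{L^p}(y)$ denotes a random quantity whose $L^p$ norm is $O(y)$. Implied constants depend only on $k$ and $p$. We use a standard consequence of the Marcinkiewicz–Zygmund inequality: for $p\ge2$, an average of $m$ i.i.d. centered variables has $L^p$ norm at most $c_pm^{-1/2}$ times that of one summand.

### B.1 The smoothed cross-polytope

Let $\zeta$ be uniform on $\{\pm\sqrt k\,e_j:1\le j\le k\}$, and let $g\sim\mathcal N(0,I_k)$ be independent of $\zeta$. Let $\nu_{k,n}$ be the law of

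$$\xi=\sqrt{1-n^{-2}}\,\zeta+g/n.$$

This is a Gaussian mixture with mean zero and identity covariance. Let $W$ be the unbiased sample covariance of $n>k$ independent copies of $\xi$. Then $\mathbb EW=I$, and $W\succ0$ almost surely. Write $W=CC^\top$, with $C$ lower triangular with positive diagonal.

**Fluctuations.** We have $W=\frac n{n-1}\big(\frac1n\sum_i\xi_i\xi_i^\top-\bar\xi\bar\xi^\top\big)$ and $\xi_i\xi_i^\top=\zeta_i\zeta_i^\top+O_{L^p}(1/n)$. Hence, for every $p\ge2$,

$$W-I=\frac1n\sum_i(\zeta_i\zeta_i^\top-I)+O_{L^p}(n^{-1})=O_{L^p}(n^{-1/2}).\tag{9}$$

The leading term is diagonal, and each of its diagonal entries has variance $(k-1)/n$.

For $k=1$ that term vanishes, so we expand further:

$$W=(1-n^{-2})S(\zeta)+2n^{-1}\sqrt{1-n^{-2}}\,S(\zeta,g)+n^{-2}S(g).$$

Here $S(\zeta)=\frac n{n-1}(1-\bar\zeta^2)$. Given the $\zeta_i$, the sample cross-covariance $S(\zeta,g)$ is a centered Gaussian with variance $S(\zeta)/(n-1)$. Therefore

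$$W-1=\frac{1-n\bar\zeta^2}{n-1}+O_{L^p}(n^{-3/2}).$$

The fraction is centered with variance $2/(n(n-1))$. So, for $k=1$,

$$\operatorname{Var}W=\frac{2+O(n^{-1/2})}{n^2},\qquad W-1=O_{L^p}(n^{-1}).\tag{10}$$

**Inverse moments.** We claim that

$$\mathbb E\|W^{-1}\|^2=O(1)\qquad\text{for }n\ge k+9.\tag{11}$$

Let $r_j$ be the distance from column $j$ of the $n\times k$ data matrix to the span of the other columns and the all-ones vector. Then $(W^{-1})_{jj}=(n-1)/r_j^2$.

Condition on everything except the Gaussian part of column $j$. The variable $n^2r_j^2$ is then noncentral chi-square with at least $n-k$ degrees of freedom, so it stochastically dominates $\chi^2_{n-k}$. Since $\mathbb E(\chi^2_{n-k})^{-4}=O(n^{-4})$, we obtain $\mathbb E\|W^{-1}\|^4=O(n^8)$.

By (9) with $p=16$, the event $\|W-I\|>\frac12$ has probability $O(n^{-8})$. Off this event, $\|W^{-1}\|\le2$. The Cauchy–Schwarz inequality on the event proves (11).

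**Logarithms.** Let $n\ge k+9$. For every $y>0$,

$$\Big|\log y-(y-1)+\tfrac12(y-1)^2\Big|\le\tfrac13|y-1|^3(1+y^{-1}).\tag{12}$$

Apply (12) to the eigenvalues of the leading $j\times j$ block $W_{[j]}$, whose inverse has norm at most $\|W^{-1}\|$. By (9), (11) and Cauchy–Schwarz,

$$\mathbb E\log\det W_{[j]}=-\tfrac12\mathbb E\|W_{[j]}-I\|_F^2+O(n^{-3/2})=-\frac{j(k-1)}{2n}+O(n^{-3/2}).$$

Since $C_{jj}^2=\det W_{[j]}/\det W_{[j-1]}$, with $\det W_{[0]}=1$, all $k$ directions lose the same amount to leading order:

$$\mathbb E\log C_{jj}^2=-\frac{k-1}{2n}+O(n^{-3/2}),\qquad 1\le j\le k.\tag{13}$$

Now take $k=1$, and let $Y$ be the average of $d$ independent copies of $W$. Then $\operatorname{Var}Y=d^{-1}\operatorname{Var}W$ and $Y-1=O_{L^6}(d^{-1/2}n^{-1})$. By convexity, $\mathbb EY^{-2}\le\mathbb EW^{-2}$. So (10), (11) and (12) give, uniformly in $d$,

$$\mathbb E\log Y=-\frac{1+O(n^{-1/2})}{dn^2}.\tag{14}$$

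### B.2 Proof of Theorem 3

**Part (a).** Given data $x$, the learner returns the law of

$$\bar x+\sqrt{\lambda\operatorname{tr}S(x)/d}\;(\xi^{(1)},\dots,\xi^{(d)}),$$

where the $\xi^{(j)}$ are independent with law $\nu_{1,n}$. This model has total variance $\lambda\operatorname{tr}S(x)$, so the total gain is at most $\lambda$.

Since $\mathcal P_r$ has a density, $\operatorname{tr}\Sigma_1>0$ almost surely. For $t\ge2$ we have $\operatorname{tr}\Sigma_t=\lambda Y_t\operatorname{tr}\Sigma_{t-1}$, where the $Y_t$ are independent copies of $Y$. The strong law of large numbers and (14) prove (a).

**Part (b).** Let $S_{11}$ be the leading $k\times k$ block of $S(x)$, and let $S_{\cdot1}$ consist of the first $k$ columns of $S(x)$. If $S_{11}$ is singular, the learner returns the point mass at $\bar x$. Otherwise, let $F$ be the lower Cholesky factor of $S_{11}$ and put $B=S_{\cdot1}F^{-\top}$. The learner returns the law of

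$$\bar x+\sqrt\lambda\,B\xi,\qquad \xi\sim\nu_{k,n}.$$

Schur complements of $S$ are positive semidefinite, so $BB^\top=S_{\cdot1}S_{11}^{-1}S_{\cdot1}^\top\preceq S$. Thus (2) holds.

The top $k\times k$ block of $B$ is $F$. So the first $k$ coordinates of $\mathcal G^t$ are a translate of $L_t\xi$, where $L_t$ is the lower Cholesky factor of the leading block of $\Sigma_t$. Almost surely $L_1$ is invertible, and

$$L_t=\sqrt\lambda\,L_{t-1}C_t\qquad(t\ge2),\tag{15}$$

where the $C_t$ are independent copies of $C$. By eigenvalue interlacing, $\sigma_k(\Sigma_t)\ge\|L_t^{-1}\|^{-2}$.

The growth of a product of i.i.d. triangular matrices is governed by their diagonals. This is classical (see [18]), and we include the short argument. Put $\ell=\max_j\mathbb E\log(1/C_{jj})$. Each entry of $C_t^{-1}\cdots C_2^{-1}$ is a sum over at most $(t+1)^k$ monotone index paths. Each path has at most $k-1$ off-diagonal factors and at most $k$ runs of diagonal factors. Almost surely, the following two bounds hold.

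- By (11), $\mathbb E\log^+\|C^{-1}\|<\infty$. Hence all off-diagonal factors up to time $t$ have absolute value at most $e^{o(t)}$.
- By the strong law, a diagonal run of length $m$ within $[2,t]$ contributes at most $e^{\ell m+o(t)}$, uniformly over runs.

It follows that $\|C_t^{-1}\cdots C_2^{-1}\|\le e^{\ell t+o(t)}$, and so

$$\liminf_{t\to\infty}\frac1t\log\sigma_k(\Sigma_t)\ge\log\lambda+\min_j\mathbb E\log C_{jj}^2.$$

For $k\ge2$, equation (13) proves (b). For $k=1$, use (14) with $d=1$. ∎

### B.3 Proof of Theorem 4

The series in the theorem diverges exactly when $\sum_t\gamma_k^*(n_t)=\infty$. In that case $\Gamma_{k,t}\to\infty$, and Theorem 2 gives collapse. For total gain, Theorem 1 gives it.

Suppose instead that the series converges. At generation $t$, use the learner of Theorem 3(b) with $\lambda=1$ and noise law $\nu_{k,n_{t+1}}$. Its gain, and hence its total gain, is at most $1$. Recursion (15) still holds. The matrices $W_t=C_tC_t^\top$ are independent and positive definite, with mean $I$. By (9) for $k\ge2$ and (10) for $k=1$,

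$$\sum_{t\ge2}\mathbb E\|W_t-I\|_F^2=O\Big(\sum_t\gamma_k^*(n_t)\Big)<\infty.$$

Therefore $\sum_t\|W_t-I\|_F^2$ is almost surely finite. The series $\sum_t\operatorname{tr}(W_t-I)$ also converges almost surely, because its terms are independent and centered with summable variances. By (12), $\sum_t\log\det W_t$ converges, so $\det(L_tL_t^\top)$ has a positive limit.

The process $\operatorname{tr}(L_tL_t^\top)$ is a nonnegative martingale, so it is almost surely bounded. The smallest eigenvalue of $L_tL_t^\top$ is then bounded away from zero. By interlacing, $\liminf_t\sigma_k(\Sigma_t)>0$ almost surely. ∎

## References

1. S. Alemohammad, J. Casco-Rodriguez, L. Luzi, A. I. Humayun, H. Babaei, D. LeJeune, A. Siahkoohi and R. G. Baraniuk. Self-consuming generative models go MAD. arXiv:2307.01850, 2023.
2. I. Shumailov, Z. Shumaylov, Y. Zhao, N. Papernot, R. Anderson and Y. Gal. AI models collapse when trained on recursively generated data. *Nature* 631, 2024.
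3. Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong and G. Gidel. On the stability of iterative retraining of generative models on their own data. arXiv:2310.00429, 2023.
4. A. T. Suresh, A. Thangaraj and A. N. K. Khandavally. Rate of model collapse in recursive training. arXiv:2412.17646, 2024.
5. J. Ott. Context collapse: In-context learning and model collapse. arXiv:2601.00923, 2026.
6. F. Jangjoo, M. Marsili and Y. Roudi. Lost in retraining: Roaming the parameter space of exponential families under closed-loop learning. arXiv:2506.20623, 2025.
7. S. Xu, H. He and G. Cheng. A probabilistic perspective on model collapse. arXiv:2505.13947, 2025.
8. V. S. Borkar. A theoretical basis for model collapse in recursive training. arXiv:2506.09401, 2025.
9. J. L. Shapiro. Diversity loss in general estimation of distribution algorithms. *Parallel Problem Solving from Nature IX*, 92–101, 2006.
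10. R. Turgeman and T. Tirer. Model collapse is avoidable even as real data vanishes: A sharp criterion for iterative Gaussian estimation. arXiv:2611.00259, 2026.
11. D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* 22, 1951.
12. J. Kiefer. On minimum variance estimators. *Ann. Math. Statist.* 23, 1952.
13. Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
14. P. Grünwald, R. de Heide and W. Koolen. Safe testing. *J. R. Stat. Soc. B* 86, 2024.
15. M. Larsson, A. Ramdas and J. Ruf. The numeraire e-variable and reverse information projection. *Ann. Statist.* 53, 2025.
16. A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
17. H. R. van der Vaart. A note on Wilks' internal scatter. *Ann. Math. Statist.* 36, 1965.
18. H. Furstenberg and Y. Kifer. Random matrix products and measures on projective spaces. *Israel J. Math.* 46, 1983.
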